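# Near-Optimal Streaming Sketches for Regression with a Norm Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi and Phillips showed that, under large enough regularization, Frequent Directions recovers the ridge regression coefficients to relative error $\varepsilon$ in one pass and $O(d/\varepsilon)$ space. We determine, up to logarithmic factors, how far randomization or a different norm penalty can improve this. We prove a space lower bound for every norm on $\mathbb R^d$, and match it with a deterministic sketch for every strongly convex norm. No norm is easier to sketch than the Euclidean one. A norm attains the ridge bound at all accuracies only if it is within polylogarithmic distortion of a Euclidean norm. For the $\ell_p$ penalty with $1<p\le2$, the optimal space is $d/\varepsilon^{2p/(3p-2)}$ until this reaches $d^2$. For the Lasso it is $\Omega(d^2)$, however large the regularization.

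## 1 INTRODUCTION

A stream of pairs $(a_i,b_i)\in\mathbb R^d\times\mathbb R$ defines a matrix $A\in\mathbb R^{n\times d}$ and a vector $b\in\mathbb R^n$. Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual norm $\|\cdot\|_*$, and write $|\cdot|$ for the Euclidean norm. For $\gamma>0$, the penalized regression solution is

$$x_\gamma=\arg\min_x\ \big(|Ax-b|^2+\gamma\|x\|^2\big).$$

The Euclidean norm gives ridge regression. As $\gamma$ varies, the $\ell_p$ norm gives the solutions of bridge regression (Frank and Friedman, 1993), and the $\ell_1$ norm gives those of the Lasso. After one pass, we want $\hat x$ with

$$\|\hat x-x_\gamma\|\le\varepsilon\|x_\gamma\|.\tag{1}$$

Keeping $A^\top A$ and $A^\top b$ solves the problem exactly in $O(d^2)$ space. Using less requires the data to be small relative to $\gamma$, apart from a few directions. We measure this by the *mass* and the *tail*

$$\tau(A)=\sum_i\|a_i\|_*^2,\qquad \tau_k(A)=\min_{\operatorname{rank}L\le k}\tau(A-L).$$

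For ridge regression, $\tau_k(A)=\|A-A_k\|_F^2$.

### 1.1 Previous Sketches

Shi and Phillips (2021) achieve (1) for ridge regression in $O(d(k+\tau_k(A)/(\varepsilon\gamma)))$ space. They argue that this is unlikely to be improvable, but stop short of a lower bound. They also conclude that the ridge term is what makes the problem sketchable. Dickens (2020) adds bias and variance bounds and an iterative version.

The nearest lower bounds concern other tasks: covariance sketching (Ghashami et al., 2016), unregularized regression (Clarkson and Woodruff, 2009; Dagan et al., 2019), and oblivious sketches or the optimal value of ridge regression (Kacham and Woodruff, 2022).

For other penalties and constraints, randomized sketches that preserve the objective value are given by Pilanci and Wainwright (2015), Avron et al. (2017) and Mai et al. (2023). The last paper also proves a lower bound for oblivious sketches of the Lasso. We know of no earlier tight space bound for (1) with a non-Euclidean penalty, and no lower bound covering all norms.

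### 1.2 Our Results

In this summary, the stream satisfies $\tau_k(A)\le T$ for some $T\ge\gamma$, and $\varepsilon$ is below a small constant. Both $n\ge2d$ and $1/\varepsilon$ are polynomial in $d$, and tildes hide powers of $\log d$. Section 2 attaches to each norm a decreasing sequence $r_1,\dots,r_d$, which equals $1/\ell$ for ridge.

1. **Strongly convex norms** (Theorems 6 and 9). Let $\ell^*$ be the first $\ell$ with $r_\ell\le\varepsilon\gamma/T$, or $d$ if there is none. The optimal space is $\tilde\Theta(d\min\{d,k+\ell^*\})$. The algorithm is deterministic, and the lower bound allows randomization.

2. **All norms** (Theorem 9). For $\varepsilon$ below a small multiple of $1/\log^2d$, every norm needs $\tilde\Omega(d\min\{d,k+T/(\varepsilon\gamma)\})$ space. In particular, the bound of Shi and Phillips is optimal.

3. **Bridge regression** (Theorem 11). For fixed $1<p\le2$, the optimal space is
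$$\tilde\Theta\Big(d\min\Big\{d,\ k+\big(T/(\varepsilon\gamma)\big)^{2p/(3p-2)}\Big\}\Big).$$

4. **Distance to ridge** (Theorem 12). A norm at Banach–Mazur distance $\mathcal D$ from Euclidean needs $\tilde\Omega(\mathcal D)$ times the ridge bound at some accuracy. For strongly convex norms, a factor $\tilde O(\mathcal D)$ always suffices.

Space means memory kept between rows. Upper bounds count real numbers, as in Shi and Phillips. Lower bounds count bits and allow unlimited computation and randomness.

## 2 FREQUENT DIRECTIONS

Frequent Directions (FD) (Liberty, 2013; Ghashami et al., 2016) keeps $k+\ell$ rows and approximates $A^\top A$ to spectral error $\|A-A_k\|_F^2/\ell$. It relies on a Euclidean fact: once $\ell$ directions are removed from a matrix of mass one, the remaining covariance has norm at most $1/\ell$.

### 2.1 FD and Other Penalties

We measure how much of this fact survives in another norm. For a matrix $A$ and a symmetric matrix $Y$, let

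$$\|A\|_{op}=\max_{\|x\|\le1}|Ax|,\qquad N(Y)=\max_{\|x\|\le1}|x^\top Yx|.$$

Let $s_\ell(A)$ be the minimum of $\|(I-P)A\|_{op}$ over orthogonal projections $P$ of rank less than $\ell$. Define

$$\beta_\ell=\sup_{A\ne0}\frac{s_\ell(A)}{\sqrt{\tau(A)}},\qquad r_\ell=\frac{\beta_\ell}{\sqrt\ell}.$$

Discarding the remainder, as FD does, costs $\beta_\ell^2$ per unit mass. Sampling $\ell$ rows costs about $1/\sqrt\ell$. The optimal error $r_\ell$ comes from sampling only the remainder.

Throughout, $g$ is a standard Gaussian vector, and a *contraction* is a matrix of spectral norm at most one.

**Lemma 1.** *For $1\le\ell\le d$, the sequence $\beta_\ell$ is nonincreasing and $\ell^{-1/2}\le\beta_\ell\le1$. Also, $s_\ell(CA)\le s_\ell(A)$ for every contraction $C$.*

*Proof.* Monotonicity and the upper bound are immediate. If $P'$ projects onto the range of $CP$, then $(I-P')CA=(I-P')C(I-P)A$. This proves the last claim.

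For the lower bound, take an $\ell$-dimensional subspace $F$. Give it the inner product of the smallest ellipsoid containing its $\|\cdot\|_*$ unit ball, so that $|y|_F\le\|y\|_*$. John's theorem gives $y_j\in F$ and $w_j>0$ with

$$\|y_j\|_*=1,\qquad\sum_jw_j=\ell,\qquad\sum_jw_j\langle y_j,y\rangle_F\,y_j=y\quad(y\in F).$$

Let $A$ have rows $\sqrt{w_j}\,y_j$, so $\tau(A)=\ell$. The vectors $v(y)=(\sqrt{w_j}\langle y_j,y\rangle_F)_j$ form an $\ell$-dimensional space, with $A^\top v(y)=y$ and $|v(y)|=|y|_F$. Any $P$ of rank less than $\ell$ annihilates some unit vector $v(y)$. Hence $\|(I-P)A\|_{op}\ge\|y\|_*\ge1$. ∎

Call the norm **$\mu$-convex** if $\frac12\|\cdot\|^2$ is $\mu$-strongly convex with respect to $\|\cdot\|$. "Strongly convex" means $\mu$-convex for a constant $\mu$. For $1<p\le2$, the $\ell_p$ norm is $(p-1)$-convex (Ball et al., 1994).

For a $\mu$-convex norm, the conjugate function $\frac12\|\cdot\|_*^2$ is $1/\mu$-smooth. Adding one row at a time gives

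$$\mathbb E\|A^\top g\|_*^2\le\tau(A)/\mu.\tag{2}$$

We also use two facts about any seminorm $\psi$. Let $C$ be a contraction, and let $(o_j)$ be a uniformly random orthonormal basis of the range of an orthogonal projection $\Pi$. Jensen's inequality and rotation invariance, respectively, give

$$\mathbb E\,\psi(Cg)^2\le\mathbb E\,\psi(g)^2,\qquad \mathbb E\sum_j\psi(o_j)^2=\mathbb E\,\psi(\Pi g)^2.\tag{3}$$

A linear change of coordinates for $x$, with the dual change for the rows, alters neither the problem nor $\beta_\ell$.

**Lemma 2.** *Every norm has coordinates in which*

$$\mathbb E\|g\|^2\le d,\qquad\mathbb E\|g\|_*^2\le\kappa^2d,$$

*with $1\le\kappa=O(\log 2d)$. For a $\mu$-convex norm one can take $\kappa=\mu^{-1/2}$. In these coordinates, $|y|/\sqrt d\le\|y\|_*\le\kappa\sqrt d\,|y|$.*

*Proof.* The first claim is the $\ell$-position theorem of Figiel, Tomczak-Jaegermann and Pisier (see Pisier, 1989, Chapters 2 and 3).

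For the second, use the construction in Lemma 1 with $F=\mathbb R^d$, in coordinates where $|\cdot|_F=|\cdot|$. Then $\|x\|\le|x|$, $A^\top A=I$ and $\tau(A)=d$, so (2) applies.

Finally, $|y|^2=\mathbb E\langle y,g\rangle^2$ is at most both $d\|y\|_*^2$ and $\kappa^2d\|y\|^2$. Dualizing the latter bound gives the last inequality. ∎

## 3 ALGORITHMS AND ANALYSIS

We follow the framework of Shi and Phillips. We store $c=A^\top b$ exactly, replace $K=A^\top A$ by a sketch $\hat K\succeq0$, and return

$$\hat x_\gamma=\arg\min_x\ \big(x^\top\hat Kx-2c^\top x+\gamma\|x\|^2\big).$$

**Coefficients error bound.** Their perturbation lemma extends directly.

**Lemma 3.** *For a $\mu$-convex norm,*

$$\|\hat x_\gamma-x_\gamma\|\le\frac{2N(K-\hat K)}{\mu\gamma}\|x_\gamma\|.$$

*Proof.* There are subgradients $j,\hat\jmath$ of $\frac12\|\cdot\|^2$ at $x_\gamma,\hat x_\gamma$ with $Kx_\gamma+\gamma j=c=\hat K\hat x_\gamma+\gamma\hat\jmath$. For $v=\hat x_\gamma-x_\gamma$, strong convexity and polarization give

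$$\gamma\mu\|v\|^2\le\gamma\langle\hat\jmath-j,v\rangle+v^\top\hat Kv=v^\top(K-\hat K)x_\gamma\le2N(K-\hat K)\|v\|\|x_\gamma\|.\qquad∎$$

### 3.1 Using Splitting and Sampling

In this subsection the norm is $\mu$-convex. A summary consists of a head $H$ and a sample $R$ of what was removed from the head. Huang (2018) used such a two-level design to speed up FD. Here it is needed for accuracy. We combine summaries by merge-and-reduce (Bentley and Saxe, 1980), using two operations.

$\mathrm{Split}(H)$ chooses an orthogonal matrix $O$ and writes $OH=[H';D]$, where $H'$ has at most $k+\ell$ rows. It makes the choice that minimizes $\max\{\|D\|_{op}^2/\beta_\ell^2,\ \mu\,\tau(D)\}$.

**Lemma 4.** *Let $H=C(L+F)$, where $C$ is a contraction and $\operatorname{rank}L\le k$. Then $\mathrm{Split}(H)$ gives $\|D\|_{op}^2\le\beta_\ell^2\tau(F)$ and $\tau(D)\le\tau(F)/\mu$.*

*Proof.* It suffices to exhibit one such choice. Let $P_0$ attain $s_\ell(F)$, and let $P$ project onto the sum of the ranges of $CL$ and $CP_0$. Then $\operatorname{rank}P\le k+\ell$ and

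$$(I-P)H=(I-P)C(I-P_0)F.$$

Let $D$ be this matrix written in an orthonormal basis of the range of $I-P$. The first bound holds for every basis. For a random basis, (3) and (2) give $\mathbb E\,\tau(D)\le\tau(F)/\mu$. ∎

The second operation rests on a known sampling theorem.

**Lemma 5** (Guédon et al., 2008). *Let $X_1,\dots,X_m$, with $m\ge2$, be independent copies of a random vector $X$ satisfying $\|X\|_*^2\le t$. Let $Y=\mathbb EXX^\top$. Then*

$$\mathbb E\,N\Big(\frac1m\sum_jX_jX_j^\top-Y\Big)\le\xi^2t+\xi\sqrt{t\,N(Y)},\qquad\xi=C_1\mu^{-5/2}\sqrt{\frac{\log m}{m}},$$

*where $C_1$ is an absolute constant.*

This is their Theorem 2 in the arXiv numbering. Their convexity constant is $\mu^{-1/2}$, and by (2) their type 2 constant is at most $\mu^{-1/2}$.

Given a matrix $M$, let $X$ be a row drawn with probability proportional to its squared dual norm, rescaled to dual norm $\sqrt{\tau(M)}$. Then $Y=M^\top M$, and the matrix $R$ with rows $X_j/\sqrt m$ has $\tau(R)=\tau(M)$. The deterministic operation $\mathrm{Reduce}(M)$ returns the outcome $R$ with the smallest error, so

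$$N(R^\top R-M^\top M)\le\xi^2\tau(M)+\xi\sqrt{\tau(M)}\,\|M\|_{op}.\tag{4}$$

> **Algorithm 1** (parameters $k,\ell,m$)
>
> 1. On reading $(a_i,b_i)$, add $b_ia_i$ to $c$. Create a summary of height $0$ with $H=a_i^\top$ and $R$ empty.
> 2. While two summaries have equal height, merge them:
> $$(H,D)\leftarrow\mathrm{Split}([H_1;H_2]),\qquad R\leftarrow\mathrm{Reduce}([R_1;R_2;D]).$$
> The new height is one more than the larger of the two old heights.
> 3. At the end, merge the remaining summaries, lowest first.
> 4. Return $\hat x_\gamma$ computed from $\hat K=H^\top H+R^\top R$.

**Theorem 6.** *Let the norm be $\mu$-convex, $k\ge0$, $1\le\ell\le d$ and $h=\lfloor\log_2n\rfloor+1$. For a suitable $m=O(\mu^{-6}h^4\ell\log(2h\ell/\mu))$, Algorithm 1 stores $O(dh(k+m))$ numbers and guarantees, for all $\gamma>0$,*

$$\|\hat x_\gamma-x_\gamma\|\le\frac{6\,r_\ell\,\tau_k(A)}{\mu\gamma}\|x_\gamma\|.$$

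*Proof.* There are $O(h)$ summaries at any time, each of height at most $h$. This gives the space bound.

Choose $m$ so that $\alpha:=\xi h/\sqrt\mu\le1/(h\sqrt\ell)$, and put $\delta=3r_\ell/h$. By Lemma 1,

$$\alpha\le\beta_\ell,\qquad 3\alpha\beta_\ell\le\delta\le3\beta_\ell^2.$$

Fix $A=L+F$ with $\operatorname{rank}L\le k$ and $\tau(F)=\tau_k(A)$. For a node $v$ of the merge tree, let $A_v$ and $F_v$ consist of the rows below $v$, and let $\tau_v=\tau(F_v)$. Let $\Delta_v$ be the sum of $D^\top D$ over the merges at or below $v$. Each head is a contraction applied to $A_v$, and $A_v^\top A_v=H_v^\top H_v+\Delta_v$.

We claim that a node of height $j$ satisfies

$$N(\Delta_v)\le j\beta_\ell^2\tau_v,\qquad\tau(R_v)\le j\tau_v/\mu,\qquad N(\Delta_v-R_v^\top R_v)\le j\delta\tau_v.$$

This is trivial at a leaf. Since $\tau_v$ is additive over children, the first two bounds follow by induction from Lemma 4.

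For the third, let $M=[R_1;R_2;D]$. By induction, $N(\Delta_v-M^\top M)\le(j-1)\delta\tau_v$. Hence $\|M\|_{op}^2\le4h\beta_\ell^2\tau_v$. We also have $\tau(M)\le h\tau_v/\mu$. By (4), Reduce adds error at most $(\alpha^2+2\alpha\beta_\ell)\tau_v\le\delta\tau_v$, which proves the claim.

At the root, $N(K-\hat K)\le3r_\ell\tau_k(A)$. Now apply Lemma 3. ∎

### 3.2 A Matching Lower Bound

Now the norm is arbitrary, and we use the coordinates of Lemma 2.

The hard stream contains the rows of $U+W$, where $U$ is fixed and $W$ holds $\ell$ Gaussian vectors. As in other streaming lower bounds (e.g., Woodruff, 2014), a final row selects one hidden vector. For a general norm, we cannot read this vector off the solution. Instead, we arrange that the solution is close to a random point $x$, and that the hidden vector masks $x$ in the final row. An algorithm can then locate $x$ only if it remembers much of the mask.

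The first lemma supplies $U$.

**Lemma 7.** *For $\ell\le d$, there is a matrix $U$ with at most $4\ell$ rows and $\tau(U)\le1$, and there are vectors $u_1,\dots,u_\ell$ with $\|u_i\|\le1$, such that each $Uu_i$ is at Euclidean distance at least $\beta_\ell/4$ from $\operatorname{span}\{Uu_j:j<i\}$.*

*Proof.* Take $A$ with $\tau(A)=1$ and $s_\ell(A)\ge\beta_\ell/2$. By the definition of $s_\ell$, we can choose the $u_i$ successively so that $Au_i$ is at distance at least $\beta_\ell/2$ from the span of its predecessors.

Let $z_j\in\mathbb R^\ell$ be the rows of a matrix whose columns form an orthonormal basis of $\operatorname{span}\{Au_i\}$. We use dual set sparsification (Boutsidis et al., 2014, Lemma 3.6): if $\sum z_jz_j^\top=I_\ell$ and $t_j\ge0$, then there are weights $w_j\ge0$, at most $4\ell$ of them nonzero, with

$$\sum w_jz_jz_j^\top\succeq I/4,\qquad\sum w_jt_j\le\sum t_j.$$

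Take $t_j=\|a_j\|_*^2$, and let $U$ have the nonzero rows $\sqrt{w_j}\,a_j$. Then $\tau(U)\le1$, and $|Uu|\ge|Au|/2$ on $\operatorname{span}\{u_i\}$. ∎

Let $J(x)$ be the subgradient of $\frac12\|\cdot\|^2$ at $x$ with least Euclidean length. The map $J$ is Borel and monotone, with $\|J(x)\|_*=\|x\|$ and $\langle J(x),x\rangle=\|x\|^2$. It may be discontinuous. Even so, the parametrization of Minty (1962) yields a large set on which it varies little.

Fix a subspace $Z$ of dimension $d'\ge d/2$, with orthogonal projection $\Pi$ and Euclidean unit ball $\mathcal B_Z$. Normalize volume on $Z$ and its translates by $\operatorname{vol}\mathcal B_Z=1$. Let $\mathcal B$ and $\mathcal B_*$ be the unit balls of $\|\cdot\|$ and $\|\cdot\|_*$.

For $z$ uniform on the unit sphere of $Z$, (3) gives $\mathbb E\|z\|^2\le2$ and $\mathbb E\|z\|_*^2\le2\kappa^2$. Urysohn's inequality bounds the volume of a convex body by the $d'$-th power of its mean support function. Thus, for $u,v\ge0$,

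$$\operatorname{vol}(u\mathcal B_Z+v\Pi\mathcal B_*)\le(u+\sqrt2\,v)^{d'},\qquad\operatorname{vol}(u\mathcal B_Z+v\Pi\mathcal B)\le(u+\sqrt2\,\kappa v)^{d'}.\tag{5}$$

**Lemma 8.** *If $\|u\|\le1$ and $0<t\le1$, there is a Borel set $\mathcal X\subset u+Z$ of volume at least $(t/44)^{d'}$ such that all $x,x'\in\mathcal X$ satisfy*

$$\|x\|\le3,\qquad|x-x'|\le t,\qquad|\Pi(J(x)-J(x'))|\le t.$$

*Proof.* By Markov's inequality, $\Omega=\{z\in\mathcal B_Z:\|z\|\le2\}$ has volume at least $1/2$. The map $f(z)=z+\Pi J(u+z)$ sends $\Omega$ into $\mathcal K=\mathcal B_Z+3\Pi\mathcal B_*$.

Take a maximal $t/2$-separated subset of $\mathcal K$. The balls of radius $t/4$ around its points have disjoint interiors and lie in $\mathcal K+\frac14\mathcal B_Z$. By (5), there are at most $(22/t)^{d'}$ points. The balls of radius $t/2$ around them cover $\mathcal K$. One of these balls therefore has a preimage $\Omega'\subset\Omega$ of volume at least $\frac12(t/22)^{d'}$.

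Put $\mathcal X=u+\Omega'$. For $x=u+z$ and $x'=u+z'$ in $\mathcal X$, monotonicity of $J$ gives

$$t^2\ge|f(z)-f(z')|^2\ge|x-x'|^2+|\Pi(J(x)-J(x'))|^2.\qquad∎$$

**Theorem 9.** *There are absolute constants $c_0,C_0>0$ such that the following holds for every norm on $\mathbb R^d$. Let $0<\varepsilon\le c_0/\kappa$, $k\ge0$ and $1\le\ell\le d/(10\ln(d/\varepsilon))$. Suppose that*

$$\text{(a)}\ \ \varepsilon\le\frac{c_0\,r_\ell\,T}{\kappa^2\gamma},\qquad\text{or}\qquad\text{(b)}\ \ 4\ell\le k\ \text{ and }\ \varepsilon\le\frac{c_0\,T}{\kappa^2\gamma}.$$

*Then a one-pass algorithm that achieves (1) with probability $2/3$ whenever $\tau_k(A)\le T$ uses at least $d\ell$ bits.*

*This remains true if error $\varepsilon(1+\|x_\gamma\|)$ is allowed, and the inputs are restricted to $n\le2d$, $\operatorname{rank}A=d$ and $\|a_i\|_*,|b_i|\le\sqrt\gamma\,(d/\varepsilon)^{C_0}$.*

*Proof.* **Parameters.** Rescale the data so that $\gamma=1$. Let $\theta=e^{-16}/88$ and $c_0=\theta^2/4000$. Put $r=r_\ell$ in case (a) and $r=1$ in case (b), so that $1/d\le r\le1$. Decrease $T$ until $\varepsilon=c_0rT/\kappa^2$. Set

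$$t=\frac{8\kappa\varepsilon}{\theta}=\frac{\theta rT}{500\kappa},\qquad\eta=\frac{T}{4\kappa^2d},\qquad\sigma^2=\frac{\theta^2\eta}{100\ell},\qquad\sigma_0^2=\frac{\theta^2\eta^2t^2}{200d}.$$

Then $t\le1$ and $1000\varepsilon/d\le\eta\le1$.

Take $U$ and the $u_i$ from Lemma 7, and multiply $U$ by $r\sqrt T/(4r_\ell)$. Now $\tau(U)\le T/16$ in case (a), and $\operatorname{rank}U\le k$ in case (b). Let $v_1,\dots,v_\ell$ be the Gram–Schmidt orthonormalization of $Uu_1,\dots,Uu_\ell$. Then $\rho_i:=\langle v_i,Uu_i\rangle\ge r\sqrt{\ell T}/16$, so

$$\sigma^2\rho_i^2\ge\frac{(\theta rT/\kappa)^2}{320^2\,d}\ge\frac{2t^2}{d}.\tag{6}$$

Let $Z=\ker U$, whose dimension is $d'\ge d-4\ell\ge d/2$. For each $i$, take $\mathcal X_i\subset u_i+Z$ from Lemma 8 and fix a point $x_i\in\mathcal X_i$. Let $E=Z\cap\{x_1,\dots,x_\ell\}^\perp$. Its codimension is at most $5\ell$.

**The stream.** Let $g_1,\dots,g_\ell$ be independent standard Gaussian vectors in $E$, and set

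$$W=\sigma\sum_jv_jg_j^\top,\qquad B=U+W.$$

Since $Wx_i=0$ and $Ux_i=Uu_i$,

$$B^\top Bx_i=U^\top Uu_i+\sigma\sum_{j<i}\langle v_j,Uu_i\rangle g_j+\sigma\rho_ig_i.\tag{7}$$

By (3), some orthonormal basis $(o_j)$ of $\mathbb R^d$ has $\sum\|o_j\|_*^2\le\kappa^2d$. Stream the rows $\sqrt\eta\,o_j$ and then the rows of $B$, all with label zero. Let $\mathcal M$ be the memory state at this point.

Fix $i$. Independently draw $x$ uniformly from $\mathcal X_i$, and draw $\zeta\sim\mathcal N(0,\sigma_0^2I_{E^\perp})$. Put

$$y=J(x)+\eta x+B^\top Bx_i+\zeta.$$

The last row is $a=\lambda y$, with label $\langle a,x_i\rangle+1/\lambda$.

The quantities $\kappa$, $T$, $\tau(U)$ and $1/\eta$ are all at most $(d/\varepsilon)^{O(1)}$. By Lemma 2, so are $|x_i|$ and $\mathbb E|y|^2$. We can therefore fix $\lambda=(\varepsilon/d)^{O(1)}$ with $\mathbb E|a|^2\le\theta^2\eta/100$. For large enough $C_0$, Markov's inequality gives the size restriction on rows and labels with probability $0.99$.

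The first $d$ rows have mass at most $T/4$. Moreover,

$$\mathbb E\,\tau(W)\le\sigma^2\ell\kappa^2d=\frac{\theta^2T}{400},\qquad\mathbb E\|a\|_*^2\le\kappa^2d\,\mathbb E|a|^2\le\frac{\theta^2T}{400}.$$

So with probability $0.99$, both $\tau(W)$ and $\|a\|_*^2$ are at most $T/16$. In case (a) this gives $\tau(A)\le T$. In case (b), subtracting $U$ gives $\tau_k(A)\le T$.

**The solution is close to $x$.** Up to a constant, the objective at $z$ equals

$$\big(\|z\|^2-2\langle J(x),z\rangle+\|x\|^2\big)+\eta|z-x|^2-2\langle\zeta,z-x\rangle+|B(z-x_i)|^2+\langle a,z-x_i\rangle^2.$$

The first bracket is at least $(\|z\|-\|x\|)^2$ and vanishes at $z=x$. Also $U(x-x_i)=0$. Comparing $z=x_\gamma$ with $z=x$ gives

$$(\|x_\gamma\|-\|x\|)^2+\frac\eta2|x_\gamma-x|^2\le|W(x-x_i)|^2+t^2|a|^2+\frac2\eta|\zeta|^2.$$

Each term on the right has mean at most $\theta^2\eta t^2/100$. With probability $0.94$, their sum is at most $\theta^2\eta t^2/2$. In that case $|x_\gamma-x|\le\theta t$ and $\|x_\gamma\|\le4$.

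Including the algorithm's own failure probability, we obtain with probability at least $1/2$ that

$$\Pi(\hat x-x)\in\theta t\,\mathcal B_Z+5\varepsilon\,\Pi\mathcal B.$$

By (5), this set has volume at most $(2\theta t)^{d'}$. If $x$ and $\hat x$ were independent, the same event would have probability at most $(88\theta)^{d'}\le e^{-8d}$. Data processing for relative entropy therefore gives, in nats,

$$I(x;\hat x)\ge4d-\ln2\ge3d.\tag{8}$$

**The last row says little about $x$.** Let $\omega$ be all the randomness of the algorithm, and let $\mathcal G=(\omega,g_1,\dots,g_{i-1})$. By (7), given $\mathcal G$, the vector $y$ is a known shift of

$$\phi(x)+\sigma\rho_ig_i+\zeta,\qquad\text{where }\phi(x)=J(x)-J(x_i)+\eta(x-x_i).$$

Its components in $E$ and $E^\perp$ are Gaussian channels with independent noise. We bound their information separately.

Since $E\subset Z$, Lemma 8 shows that the signal in $E$ has length at most $2t$. By (6), this channel carries at most $(2t)^2/(2\sigma^2\rho_i^2)\le d$ nats.

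In $E^\perp$, we have $|\phi(x)|\le7\sqrt d$ and $\sigma_0\ge500\varepsilon^2d^{-3/2}$. This channel carries at most

$$\frac{5\ell}2\ln\Big(1+\frac{49d}{\sigma_0^2}\Big)\le10\ell\ln(d/\varepsilon)\le d$$

nats. Hence $I(x;y\mid\mathcal G)\le2d$.

**The memory supplies the rest.** The output is a function of $(y,\mathcal M,\omega)$, and $x$ is independent of $\mathcal G$. So (8) gives

$$3d\le I(x;y\mid\mathcal G)+I(x;\mathcal M\mid y,\mathcal G)\le2d+I(x,y;\mathcal M\mid\mathcal G).$$

Given $\mathcal G$, the pair $(x,y)$ is a function of $(x,\zeta,g_i)$. Furthermore, $(x,\zeta)$ is independent of $(\mathcal M,g_i,\mathcal G)$. It follows that $I(g_i;\mathcal M\mid\mathcal G)\ge d$.

The state $\mathcal M$ does not depend on $i$. Summing over $i$ by the chain rule yields $I(g_1,\dots,g_\ell;\mathcal M\mid\omega)\ge d\ell$. Thus $\mathcal M$ has at least $d\ell$ bits. ∎

**Interpretation of bounds.** For constant $\mu$, $\kappa$ is constant, and Theorems 6 and 9 both place the error at $r_\ell T/\gamma$. Lemma 1 gives $r_{j^2\ell}\le r_\ell/j$, so a constant factor in the error costs only a constant factor in $\ell$. Case (b) supplies the term $dk$, and storing $A^\top A$ supplies the cap $d^2$. This proves result 1. Result 2 follows from $r_\ell\ge1/\ell$ and $\kappa=O(\log d)$.

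For ridge regression, $\kappa=1$ and $r_\ell=1/\ell$. The lower bound is then $\Omega(d(k+T/(\varepsilon\gamma)))$ until this reaches $d^2/\log d$. This matches Shi and Phillips up to the word size.

## 4 EXAMPLES

### 4.1 Bridge Regression

Let the penalty norm be $\ell_p$, with $1<p\le2$ and $1/p+1/q=1$. The upper bound below uses a standard change of density followed by interpolation.

**Lemma 10.** *Let $\nu_j$ be the Euclidean length of column $j$ of $A$. Let $P$ project onto the top $\ell-1$ left singular vectors of $A\operatorname{diag}(\nu_j^{q/2-1})$. Then*

$$\|(I-P)A\|_{op}\le\ell^{-1/q}\|\nu\|_q\le\ell^{-1/q}\sqrt{\tau(A)}.$$

*Moreover, $\frac12\ell^{-1/q}\le\beta_\ell\le\ell^{-1/q}$ for $\ell\le d/2$.*

*Proof.* The triangle inequality in $\ell_{q/2}$ gives $\|\nu\|_q^2\le\tau(A)$. Delete zero columns and normalize $\|\nu\|_q=1$, so that $\pi_j=\nu_j^q$ is a probability distribution. Substitute $x_j=\pi_j^{1/p}f_j$. Then $\|x\|_p=\|f\|_{L_p(\pi)}$ and $|Ax|\le\|f\|_{L_1(\pi)}$.

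In the natural orthonormal basis of $L_2(\pi)$, the map $f\mapsto Ax$ has matrix $A\operatorname{diag}(\nu_j^{q/2-1})$, whose Frobenius norm is one. So $f\mapsto(I-P)Ax$ has norm at most $\ell^{-1/2}$ on $L_2(\pi)$ and at most $1$ on $L_1(\pi)$. Both bounds also hold over $\mathbb C$. The Riesz–Thorin theorem with parameter $2/q$ gives norm at most $\ell^{-1/q}$ on $L_p(\pi)$.

For the lower bound, let the rows of $A$ be all sign vectors on the first $2\ell$ coordinates, scaled so that $\tau(A)=1$. Its $2\ell$ nonzero columns are orthogonal, with squared length $(2\ell)^{-2/q}$. Projecting out fewer than $\ell$ dimensions leaves at least half the squared length of some column. Hence $s_\ell(A)^2\ge\frac14\ell^{-2/q}$. ∎

**Theorem 11.** *Fix $1<p\le2$. Under the conventions of Section 1.2, the optimal space for (1) is*

$$\tilde\Theta\Big(d\min\Big\{d,\ k+\big(T/(\varepsilon\gamma)\big)^{2p/(3p-2)}\Big\}\Big).$$

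*In addition, for $\ell\le d$, a randomized sketch of $O(d\ell\log n)$ numbers can be built in $O(nd\ell)$ time. With probability $0.9$, its relative error is $O_p(\sqrt{\log n}\ \ell^{-1/2-1/q}\,\tau(A)/\gamma)$.*

*Proof.* Lemma 10 gives $r_\ell=\Theta(\ell^{-1/2-1/q})$ for $\ell\le d/2$, and $1/2+1/q=(3p-2)/(2p)$. The first claim follows from Theorems 6 and 9.

For the second, modify Algorithm 1. Use batches of $\ell$ rows as leaves, and perform Split with the projection of Lemma 10. Replace all the samples by one matrix $R$ with $\ell$ rows. For each discarded row $z$, add $gz^\top/\sqrt\ell$ to $R$, using a fresh $g$. The time and space are as stated.

Let $D$ consist of all discarded rows. The columns of a head are no longer than the columns of the data below it. Summing Lemma 10 over the tree therefore gives $\|D\|_{op}^2\le h\ell^{-2/q}\tau(A)$. Also $D^\top D\preceq A^\top A$.

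The Gaussian matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) states that

$$\Delta:=\sup_{\|x\|\le1}\big||Rx|-|Dx|\big|\qquad\text{has mean}\qquad O\big(\mathbb E\|D^\top g\|_*/\sqrt\ell\big).$$

By (2) and (3), this is $O_p(\sqrt{\tau(A)/\ell})$. Finally, $N(R^\top R-D^\top D)\le\Delta(2\|D\|_{op}+\Delta)$. Markov's inequality and Lemma 3 finish the proof. ∎

### 4.2 Distance to Ridge

Let $\mathcal D$ be the least number such that, in suitable coordinates, $|x|\le\|x\|\le\mathcal D|x|$ for all $x$. This is the Banach–Mazur distance to Euclidean space. The case $\mathcal D=1$ is ridge regression after a linear change of features.

The next result is in the spirit of Johnson and Naor (2010), who showed that the Johnson–Lindenstrauss lemma almost characterizes Hilbert space. Its dyadic argument is standard in the theory of weak Hilbert spaces (Pisier, 1989).

**Theorem 12.** *For every norm on $\mathbb R^d$ with $d$ large, there is an $\varepsilon\ge d^{-2}$ at which achieving (1) on streams with $\tau(A)\le\gamma$ requires $\Omega(\mathcal Dd/(\varepsilon\log^4d))$ bits. For a strongly convex norm, $\tilde O(d(k+1+\mathcal DT/(\varepsilon\gamma)))$ space suffices whenever $\tau_k(A)\le T$.*

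*Proof.* Let $\Lambda=\max_{\ell\le d}\sqrt\ell\,\beta_\ell$. We first show that

$$\frac{\mathcal D}{4\log_2(2d)}\le\Lambda\le\mathcal D.\tag{9}$$

In the coordinates defining $\mathcal D$, we have $s_\ell(A)\le\|A\|_F/\sqrt\ell\le\mathcal D\sqrt{\tau(A)/\ell}$. This is the upper bound.

For the lower bound, we use the criterion of Lindenstrauss and Pełczyński (see Pisier, 1986, Chapter 2): if $B^\top B\preceq A^\top A$ always implies $\tau(B)\le\Gamma^2\tau(A)$, then $\mathcal D\le\Gamma$. Take such a pair with $\tau(A)=1$. Then $B=CA$ for a contraction $C$, so $s_\ell(B)\le\Lambda/\sqrt\ell$ by Lemma 1.

Let $P_j$ attain $s_{2^j}(B)$. Then $P_0=0$, and $P_jB=B$ once $2^j>d$. Thus $B$ is the sum of at most $\log_2(2d)$ matrices $B_j=(P_{j+1}-P_j)B$, with

$$\operatorname{rank}B_j\le3\cdot2^j,\qquad\|B_j\|_{op}\le2\Lambda2^{-j/2}.$$

If $Q$ projects onto the column space of $B_j$, then row $i$ of $B_j$ has dual norm at most $\|B_j\|_{op}|Qe_i|$. Hence $\tau(B_j)\le\operatorname{rank}(B_j)\|B_j\|_{op}^2\le12\Lambda^2$. Since $\sqrt{\tau(\cdot)}$ is a norm, (9) follows.

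Now $r_\ell\le\mathcal D/\ell$, so Theorem 6 gives the claimed algorithm. If the required $\ell$ exceeds $d$, we store $A^\top A$ instead.

For the space lower bound, let $\ell_0$ attain $\Lambda$, and put

$$\ell=\min\{\ell_0,\lfloor d/(30\ln d)\rfloor\},\qquad\varepsilon=c_0r_\ell/\kappa^2.$$

For large $d$ we have $\varepsilon\ge d^{-2}$. Monotonicity of $\beta_\ell$ gives $\ell r_\ell\ge\Lambda/\sqrt{60\ln d}$. Theorem 9 with $T=\gamma$ requires

$$d\ell=\frac d\varepsilon\cdot\frac{c_0\,\ell r_\ell}{\kappa^2}=\Omega\Big(\frac{\mathcal Dd}{\varepsilon\log^4d}\Big)$$

bits. ∎

## 5 CONCLUSION & DISCUSSION

Up to logarithmic factors, neither randomization nor another norm improves the FD bound for ridge regression, and only nearly Euclidean norms equal it. For every strongly convex norm, the sequence $r_\ell$ determines the trade-off between space and error.

Three limitations remain. Our bounds differ by logarithmic factors. We give no running time for Split and Reduce in a general norm. We also have no matching algorithm without strong convexity, and the following example shows that $r_\ell$ alone cannot give the answer there.

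**Discussion relating to the Lasso.** The exponent in Theorem 11 tends to $2$ as $p\to1$, but the constants diverge. At $p=1$, no amount of regularization helps.

**Theorem 13.** *Let the norm be $\ell_1$, let $d$ be a large power of two, and let $T,\gamma>0$ be arbitrary. Achieving (1) with $\varepsilon=1/100$ and probability $2/3$ on streams with $\tau(A)\le T$ requires $\Omega(d^2)$ bits.*

*Proof.* Let $m=d/4$. Let $H_i$ be the columns of an $m\times m$ Hadamard matrix, and let $S_i$ be the columns of a uniformly random $m\times m$ sign matrix $S$. Put

$$h_i=(H_i,-H_i,0,0),\qquad f_i=(0,0,S_i,-S_i),\qquad F=\frac1{12m}\sum_i(f_ih_i^\top+h_if_i^\top).$$

Then $F\mathbf 1=0$ and $Fh_i=f_i/6$. With probability $1-o(1)$, $S$ has spectral norm at most $3\sqrt m$, and then $F$ has spectral norm at most $1/2$.

Let $\lambda=T/(4d)$. Stream rows with covariance $K=\lambda(I+F)^{-1}$ and zero labels. Their mass is at most $\operatorname{tr}K\le T/2$. For an index $i$, set

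$$x=(\mathbf 1+h_i+f_i/6)/d,\qquad y=\gamma\mathbf 1+\lambda(\mathbf 1+h_i)/d.$$

Then $x\ge0$, $\|x\|_1=1$ and $y=\gamma\mathbf 1+Kx$. So $x$ minimizes $z^\top Kz-2y^\top z+\gamma\|z\|_1^2$.

Append the row $\delta y$ with label $1/\delta$; it does not depend on $S$. Since $K\succeq\frac23\lambda I$, the solution tends to $x$ uniformly as $\delta\to0$. For small $\delta$, the total mass is at most $T$, and a correct output is within $1/96$ of $x$ in $\ell_1$. Each wrong sign in the third block costs at least $1/(24m)$. The output therefore recovers at least $3m/4$ entries of $S_i$, with probability at least $1/2$.

An independent guess does this with probability at most $e^{-m/8}$. As in (8), the memory before the last row holds $\Omega(m)$ bits about $S_i$, given the algorithm's randomness. Summing over the $m$ independent columns proves the theorem. ∎
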